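# A Short Proof of Weak Completeness for the Refinement of Prenex Conjunctive Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nienhuys-Cheng, Van Laer, Ramon and De Raedt defined a downward refinement operator $\rho$ for prenex conjunctive normal forms (PCNF) and showed that it is weakly complete. Their proof relies on a completeness theorem for clauses and needs a fresh constant for each existential variable. In this article we give a self-contained proof by a single induction. We assume that the language has at least one constant, and we ignore names of variables, vacuous quantifiers and the order of adjacent universal quantifiers. Every PCNF other than the top is then a refinement of a PCNF whose weight, a simple count of symbols and quantifiers, is smaller by one. This also gives a chain of explicit length. Unless the language is propositional, the constant is necessary.

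## 1 Introduction

A top-down learner in Inductive Logic Programming starts from a contradiction $\top$ and weakens it step by step until it fits the examples. The permitted steps are given by a *refinement operator* $\rho$. The learner can only find a formula $\phi$ if $\phi\in\rho^n(\top)$ for some $n$. When this holds for every $\phi$, the operator is *weakly complete*.

For universally quantified clauses such operators are classical [S81, L88, LN94, NW97]. In [NLRR00] they are extended to PCNF, which include formulas such as $\forall x\exists y\,p(x,y)$. The main result there (Theorems 17 and 21) is that the extended operator is downward and weakly complete.

The completeness proof in [NLRR00], the only one we know of, has four stages. It quotes the classical theorem to obtain a chain for each clause. It combines these chains into one for a universal formula, in which fresh constants stand for the existential variables. It turns the constants into variables. Finally it moves their quantifiers into place. The second stage, where clauses may share variables, is not worked out. Moreover, the language is finite, so the fresh constants need not exist.

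We ask instead for the *last* step of a chain to $\phi$. If $\phi$ has an existential quantifier, we move the leftmost one a place to the left. If it is already in front, we replace its variable by a constant. This constant need not be fresh, because $\rho$ may choose which occurrences of a constant to turn back into a variable. If $\phi$ is universal, we undo the last symbol of its matrix that is not the first occurrence of a variable. No theorem about clauses is needed, and no chains have to be combined.

Several ingredients are known. Obtaining existential variables from constants and shifting their quantifiers is the idea of [NLRR00]. On universal formulas our weight is Reynolds' *size* [R70], which was applied to refinement in [S81, LN92]. Undoing elementary substitutions is also classical [R70, NW97], and fixing an order of the steps is familiar from non-redundant operators [BS99]. Our contribution is the reuse of one constant and the arrangement of the whole argument as one induction.

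Sections 2 and 3 give the definitions and a short proof that $\rho$ is downward. The completeness proof is Lemma 5 and Theorem 6 in Section 4. Section 5, on which that proof does not depend, examines the assumptions.

## 2 Prenex Conjunctive Normal Forms

We first fix the notation and then define the quantity used in the induction.

### 2.1 Preliminaries

Let $\mathcal L$ be a first order language. Constants count as function symbols of arity 0, and domains are nonempty. For possibly open formulas, $\chi\models\chi'$ means that every interpretation and variable assignment satisfying $\chi$ also satisfies $\chi'$.

**Definition 1.** A *clause* is a finite disjunction of literals, and $\Box$ is the empty clause. A *PCNF* is a closed formula $QM$. Its *prenex* $Q$ is a string of quantifiers on distinct variables, and its *matrix* $M=C_1\wedge\dots\wedge C_m$ is a conjunction of $m\ge1$ clauses. A variable is *universal* or *existential* according to its quantifier. We write $\top$ for $\Box\wedge\dots\wedge\Box$, with any positive number of clauses.

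We identify PCNF which differ only in the names of variables, in vacuous quantifiers, or in the order of adjacent universal quantifiers. Such formulas are logically equivalent, and we always write them without vacuous quantifiers. Subsection 5.2 shows how to do without the last two identifications.

### 2.2 The weight of a PCNF

Read the matrix from left to right, with every predicate and function symbol written before its arguments.

**Definition 2.** An occurrence of a predicate symbol, function symbol or variable in the matrix of $\phi$ is *marked* unless it is the first occurrence of a universal variable. For an existential variable $y$, let $d(y)$ be the number of universal quantifiers to the left of $\exists y$. The *weight* of $\phi$ is
$$w(\phi)=(\text{number of marked occurrences})+\sum_{y\text{ existential}}(1+d(y)).$$

Predicate symbols are always marked, so $w(\phi)=0$ iff $\phi=\top$.

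*Example 1.* In $\phi=\forall x\exists y\,(\underline p(x,\underline y)\wedge\neg\underline p(\underline a,\underline x))$ the five marked occurrences are underlined. Since $d(y)=1$, we have $w(\phi)=7$.

## 3 A Refinement Operator

We restate the operator of [NLRR00, Definition 16] with the same numbering. *New* variables are distinct and do not occur in the formula being refined.

**Definition 3.** For $\psi=QM$, the set $\rho(\psi)$ consists of the results of the following operations.

1. Let $\forall x$ precede $\forall z$ in $Q$. Replace $z$ by $x$ throughout $M$.
2. Let $z$ be universal and $y_1,\dots,y_k$ new, $k\geq0$. Replace $z$ by a term $f(y_1,\dots,y_k)$ throughout $M$, and replace $\forall z$ by $\forall y_1\dots\forall y_k$.
3. Append $p(y_1,\dots,y_k)$ or its negation to a clause, with $y_1,\dots,y_k$ new. Append $\forall y_1\dots\forall y_k$ to $Q$.
4. Replace some but not all occurrences of an existential variable $x$ by a new variable $z$. Insert $\exists z$ directly after $\exists x$.
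5. Let $t=f(x_1,\dots,x_k)$, where the $x_i$ are distinct existential variables. Replace any chosen occurrences of $t$ by a new variable $z$. Insert $\exists z$ directly after the last of the quantifiers $\exists x_i$, or in front of $Q$ if $t$ is a constant.
6. Append $p(y,\dots,y)$ or its negation to a clause, with $y$ new. Put $\exists y$ in front of $Q$.
7. Let $\exists y$ precede $\forall x$ in $Q$, with no existential quantifier between them. Interchange these two quantifiers.

Let $\rho^0(\psi)=\{\psi\}$, and let $\rho^{n+1}(\psi)$ be the union of the sets $\rho(\phi)$ with $\phi\in\rho^n(\psi)$.

The position of $\exists z$ for a constant in item 5 is the one used in Example 3 and Lemma 20 of [NLRR00].

**Theorem 4.** *The operator $\rho$ is downward: if $\phi\in\rho(\psi)$, then $\psi\models\phi$.*

**Proof** An implication $\chi\models\chi'$ is preserved when the same quantifier is put before both sides. So we may remove a common initial part of the two prenexes. Items 1 and 2 then follow from $\forall z\,\chi\models\chi\{z/t\}$, and items 4 and 5 from $\chi\{z/t\}\models\exists z\,\chi$. In these four cases no variable of $t$ is quantified in $\chi$, so nothing is captured. Items 3 and 6 follow from $C\models C\vee L$, since the newly quantified variables do not occur in $\psi$. Item 7 is $\exists y\forall\overline u\forall x\,\chi\models\forall x\forall\overline u\exists y\,\chi$. ∎

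## 4 The Operator $\rho$ is Weakly Complete

We construct a chain backwards, lowering the weight by one at each step. An example shows all five kinds of steps.

*Example 2.* For the formula of Example 1 we get the following chain. The number on an arrow is the item of $\rho$ that is used.
$$
\begin{aligned}
\Box\wedge\Box\ &\xrightarrow{3}\ \forall x\forall u\,(p(x,u)\wedge\Box)\\
&\xrightarrow{2}\ \forall x\,(p(x,a)\wedge\Box)\\
&\xrightarrow{3}\ \forall x\forall v\forall z\,(p(x,a)\wedge\neg p(v,z))\\
&\xrightarrow{2}\ \forall x\forall z\,(p(x,a)\wedge\neg p(a,z))\\
&\xrightarrow{1}\ \forall x\,(p(x,a)\wedge\neg p(a,x))\\
&\xrightarrow{5}\ \exists y\forall x\,(p(x,y)\wedge\neg p(a,x))\\
&\xrightarrow{7}\ \forall x\exists y\,(p(x,y)\wedge\neg p(a,x)).
\end{aligned}
$$
The constant $a$ serves both as itself and as a placeholder for $y$.

**Lemma 5.** *Let $\mathcal L$ contain a constant $a$. For every PCNF $\phi\ne\top$ there is a PCNF $\psi$ with $\phi\in\rho(\psi)$ and $w(\psi)=w(\phi)-1$.*

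**Proof** Suppose first that $\phi$ has an existential quantifier, and let $\exists y$ be the leftmost one.

(a) If $\phi=Q\,\forall x\exists y\,Q'M$, let $\psi=Q\,\exists y\forall x\,Q'M$. Item 7 gives back $\phi$. In the weight only $d(y)$ changes, and it drops by one.

(b) If $\phi=\exists y\,QM$, let $\psi=Q\,M\{y/a\}$. Item 5, applied to those occurrences of $a$ which replaced $y$, gives back $\phi$. The number of marks is unchanged, and the summand $1+d(y)=1$ disappears.

Now suppose that all variables are universal, and consider the last marked occurrence in the matrix. Everything after it is unmarked. Hence *no predicate or function symbol follows it, and each variable following it occurs only once in the whole matrix*: that occurrence is the first, and a second one would be marked. There are three possibilities for the last marked occurrence.

(c) It is a variable $x$, which then also occurs earlier. Replace this occurrence by a new variable $z$ and append $\forall z$ to the prenex. Item 1 gives back $\phi$.

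(d) It is a function symbol. Then it heads a term $f(y_1,\dots,y_k)$, $k\geq0$, whose arguments are variables occurring only once. Replace this occurrence of the term by a new variable $z$, delete the $\forall y_i$ and add $\forall z$. Item 2 gives back $\phi$.

(e) It is a predicate symbol. Then it belongs to the last literal of the matrix, whose arguments are variables occurring only once. Delete this literal and the quantifiers of its arguments. Item 3 gives back $\phi$.

In (c), (d) and (e) let $\psi$ be the formula obtained. It has lost exactly one mark. ∎

**Theorem 6.** *Let $\mathcal L$ contain a constant. Then every PCNF $\phi$ belongs to $\rho^{w(\phi)}(\top)$, where $\top$ has as many clauses as $\phi$. In particular, $\rho$ is weakly complete.*

**Proof** We use induction on $w(\phi)$. If $w(\phi)=0$, then $\phi=\top$. Otherwise take $\psi$ from Lemma 5. It has as many clauses as $\phi$, because no item changes their number. By induction $\psi\in\rho^{w(\phi)-1}(\top)$, so $\phi\in\rho^{w(\phi)}(\top)$. ∎

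The constant is used only in (b), and (c)–(e) lead to universal formulas. So for universal $\phi$ the theorem holds in every language. This includes the classical result for clauses, and all PCNF of a *propositional* language, in which every predicate has arity 0.

## 5 The Assumptions of the Theorem

Here we compare Theorem 6 with the statement in [NLRR00].

### 5.1 $\mathcal L$ has no constants

In [NLRR00] constants are required by the proof but are not mentioned in the theorem. They cannot be avoided altogether. Call a PCNF *reachable* if it lies in some $\rho^n(\top)$.

**Theorem 7.** *If $\mathcal L$ has no constant and is not propositional, then some PCNF is not reachable. If $\mathcal L$ consists of one binary predicate $p$, then $\forall x\exists y\,p(x,y)$ is not even logically equivalent to a reachable PCNF.*

**Proof** Call a literal *isolated* if its arguments are existential variables which occur in no other literal. We claim that in a reachable formula, every literal containing an existential variable is isolated.

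This holds for $\top$, and items 3, 6 and 7 preserve it. Items 1 and 2 change only literals without existential variables, and introduce none. Item 4 changes one isolated literal, which stays isolated. Item 5 never applies, since there are no constants and no existential variable occurs under a function symbol. This proves the claim. Consequently $\exists y\,(p(y,\dots,y)\wedge\neg p(y,\dots,y))$ is not reachable when $p$ has positive arity.

For the second statement, let $\chi$ be reachable and true in $(\mathbf N,<)$. For each isolated literal, choose values of its variables which make it true if possible, and arbitrary values otherwise. For any values of the universal variables, some values of the existential variables satisfy the matrix. Switching to the chosen values makes no true literal false, so the chosen values always satisfy the matrix. Thus $\chi$ is true in every nonempty finite substructure containing them. But $\forall x\exists y\,p(x,y)$ is true in $(\mathbf N,<)$ and false in all its nonempty finite substructures. ∎

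So every PCNF is reachable iff $\mathcal L$ has a constant or is propositional.

### 5.2 The identification of formulas

A chain in [NLRR00] may end in any formula logically equivalent to its target. With this freedom we need not identify anything but alphabetical variants.

**Theorem 8.** *Let $\mathcal L$ contain a constant. For every PCNF $\phi$ there is a chain from $\top$ to a formula equivalent to $\phi$ in which the items of Definition 3 are applied literally, with no other reordering or deletion of quantifiers.*

**Proof** Delete the vacuous quantifiers of $\phi$. Call a PCNF *ordered* if its universal variables are quantified in the order of their first occurrences. If the universal variables of $\phi$ are $x_1,\dots,x_n$ in prenex order and $n>0$, take a predicate $p$ of positive arity. Put the tautology
$$\bigvee_{i=1}^n\big(p(x_i,\dots,x_i)\vee\neg p(x_i,\dots,x_i)\big)$$
in front of the matrix as an extra clause. So we may assume that $\phi$ is ordered.

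Lemma 5 then yields an ordered $\psi$ without any reordering. This is clear in (a) and (b). In (c) and (d), insert $\forall z$ where the order requires it. In (c) this is after $\forall x$, as item 1 demands. In (d) the string $\forall y_1\dots\forall y_k$ is an unbroken part of the prenex, and $\forall z$ takes its place. In (e) the deleted quantifiers form the end of the prenex. The induction of Theorem 6 therefore stays among ordered formulas.

Finally, keep the vacuous universal quantifiers which item 1 leaves behind. The same steps still apply, because item 7 may pass over universal quantifiers. The resulting formulas change only by vacuous quantifiers. ∎

### 5.3 The start of a chain

The formal definition in Section 4 of [NLRR00] also lets a chain start from any formula equivalent to $\top$. Read in this way, weak completeness holds in every language for a trivial reason. Given $\phi=QM$ and a predicate $p$, start from the unsatisfiable formula $Q(M\wedge\Box)$. Two applications of item 6 give
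$$\exists z\exists y\,Q\,\big(M\wedge(p(y,\dots,y)\vee\neg p(z,\dots,z))\big),$$
which is equivalent to $\phi$. (Without predicates every PCNF is $\top$.) This is of no use to a learner, who does not know $M$. We have therefore proved the stronger form $\phi\in\rho^n(\top)$, which is the one announced in the introduction of [NLRR00].

## 6 Conclusion and Future Work

In a language with a constant, weak completeness of $\rho$ comes down to one fact: every PCNF other than $\top$ has a parent of smaller weight. The proof has one case for each of the items 1, 2, 3, 5 and 7, and reaches $\phi$ in $w(\phi)$ steps.

We have only considered chains from $\top$. Completeness between two arbitrary formulas, and the role of items 4 and 6 in it, are questions raised in [NLRR00] which we have not addressed. It would also be interesting to see whether admitting only the steps of Lemma 5 reduces the duplicate work in a learning system for PCNF.
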